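# A Short Proof of the Single-Index Formula for Long-Only Portfolios

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An investor who may not sell short chooses a portfolio by solving

$$\begin{aligned} &\min_{x\in\mathbf R^p}\ \langle x,\Sigma x\rangle\\ &\langle x,\alpha\rangle\ge\mu,\quad \langle x,\mathrm e\rangle=1,\quad x\ge0, \end{aligned}\tag{1}$$

where $\mathrm e=(1,\dots,1)$. For a single-index covariance matrix $\Sigma$, the note *Analytic Solutions to the Markowitz Problem* (2021), cited below as [AS], expresses the solution through a fixed point. Its main theorem treats the version with a single linear constraint $\langle x,v\rangle=1$. Section 2 proves that theorem in two short paragraphs, for betas of any sign and every $v$ that makes the problem feasible.

Threshold formulas of this kind go back to Elton, Gruber and Padberg (1976) and Clarke, de Silva and Thorley (2011). For $v=\mathrm e$, Qi (2021) gave a rigorous proof with positive betas. Gunther, Kercheval and Sowunmi (2026) and Kercheval and Sowunmi (2026) allow mixed signs. They start from the KKT conditions, invert $\Sigma$ on the unknown support of the solution, and identify that support by sorting the betas. In [AS], the fixed point is located by sorting the ratios $v_i/\beta_i$ and proving four claims about consecutive values.

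The closest earlier argument is that of Becker and Fadili (2012, Theorem 7). They reduce proximity operators in a diagonal-plus-rank-one metric to a strictly increasing scalar equation. For the nonnegative orthant, this is our equation $F=0$ after an affine change of variable, so the function $F$ is not new. Ovalle et al. (2026) obtain the same equation for constant correlations, after passing to an auxiliary quadratic program.

Our simplification is to construct the zero $\theta$ of $F$ first and then read the theorem off the identity

$$\Sigma w=\max(\theta\beta,\,v).$$

The proof uses only the intermediate value theorem and the usual expansion of a square. It needs no multipliers, inverse of $\Sigma$, sorting, sign cases, auxiliary program or proximal calculus.

The later sections are not needed for that proof. Section 3 proves the $p$-step convergence result of [AS] without its sign assumptions. Sections 4 and 5 derive the formula for (1) when $\mu$ lies strictly between the return of the long-only minimum variance portfolio and $\max_i\alpha_i$. Uniqueness of that second fixed point is proved under a nondegeneracy condition.

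## 2. The single-index formula

Throughout,

$$\Sigma=\sigma^2\beta\beta^\top+\Delta,\qquad \Delta=\operatorname{diag}(\delta_1^2,\dots,\delta_p^2),\tag{2}$$

with $\sigma>0$, all $\delta_i>0$ and $\beta\in\mathbf R^p$, so $\Sigma$ is positive definite. Inequalities, maxima and positive parts of vectors are taken entrywise. The problem

$$\begin{aligned} &\min_{x\in\mathbf R^p}\ \langle x,\Sigma x\rangle\\ &\langle x,v\rangle=1,\quad x\ge0 \end{aligned}\tag{3}$$

is feasible exactly when $v$ has a positive entry.

**Theorem 2.1.** *Let $v\in\mathbf R^p$ have a positive entry. The map*

$$\psi(t)=\frac{\sum_{t\beta_i<v_i}v_i\beta_i/\delta_i^2}{1/\sigma^2+\sum_{t\beta_i<v_i}\beta_i^2/\delta_i^2}\tag{4}$$

*has exactly one fixed point $\theta\in\mathbf R$. The unique solution of (3) is $x=w/\langle w,v\rangle$, where $w=\Delta^{-1}(v-\theta\beta)_+$.*

*Proof.* Write $D(t)$ for the denominator in (4) and set

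$$F(t):=\frac{t}{\sigma^2}-\sum_{i=1}^p\frac{\beta_i\,(v_i-t\beta_i)_+}{\delta_i^2}=D(t)\big(t-\psi(t)\big).\tag{5}$$

The function $F$ is continuous and piecewise linear, with slope $D(t)\ge1/\sigma^2$ on each piece. So it has exactly one zero $\theta$, and this is the only fixed point of $\psi$. The equation $F(\theta)=0$ says that $\sigma^2\langle\beta,w\rangle=\theta$, whence

$$\Sigma w=\theta\beta+(v-\theta\beta)_+=\max(\theta\beta,\,v).\tag{6}$$

Thus $\Sigma w\ge v$, with equality in every entry where $w_i>0$. Since $v$ has a positive entry, $w\ne0$, and so $c:=\langle w,v\rangle=\langle w,\Sigma w\rangle>0$. Therefore $x=w/c$ is feasible and $\langle x,\Sigma x\rangle=1/c$. Any feasible $y$ has $\langle y,\Sigma w\rangle\ge\langle y,v\rangle\ge1$, so

$$\langle y-x,\Sigma(y-x)\rangle=\langle y,\Sigma y\rangle-\frac{2\langle y,\Sigma w\rangle}{c}+\frac1c\ \le\ \langle y,\Sigma y\rangle-\langle x,\Sigma x\rangle.\tag{7}$$

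The left side is positive unless $y=x$. ∎

**Remark 1 (a misprint).** The display of $\psi$ in [AS] omits the factor $v_i$ from the numerator, although Section 3 of that note includes it. The two versions agree for $v=\mathrm e$, but in general the factor is needed. For $\sigma=\delta_1=\delta_2=1$, $\beta=(1,0)$ and $v=(2,1)$, the solution is proportional to $(1,1)$, while the misprinted map gives $w=(3/2,1)$.

**Remark 2 (the explicit support).** Let $v=\mathrm e$ and $\sum_j\beta_j/\delta_j^2\ge0$. Kercheval and Sowunmi (2026, Theorem 2.2) show that $x_i>0$ exactly when

$$R_i:=1/\sigma^2-\sum\nolimits_j\beta_j(\beta_i-\beta_j)_+/\delta_j^2>0 .$$

This also follows from (5). Here $F(0)\le0$, so $\theta\ge0$. If $\beta_i\le0$, then $x_i$ and $R_i$ are both positive. If $\beta_i>0$, then $R_i=\beta_iF(1/\beta_i)$, which is positive exactly when $\theta\beta_i<1$.

## 3. Reaching the fixed point

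The first paragraph of the proof above holds for every $v\in\mathbf R^p$, and so do the next two results. By (5), $\psi(t)=t-F(t)/D(t)$ is a Newton step for $F$. Newton's method for such piecewise linear equations is familiar from the quadratic knapsack problem (Cominetti, Mascarenhas and Silva, 2014). The lemma below is in the spirit of Coppel's (1955) two-cycle criterion, which concerns continuous maps and is not used here.

**Notation.** $S(t):=\{i:t\beta_i<v_i\}$, and $\psi^{(k)}$ is the $k$th iterate of $\psi$.

**Lemma.** *The only periodic point of $\psi$ is $\theta$.*

*Proof.* Suppose a cycle has least element $m$ and greatest element $M>m$. Choose $a,b$ in the cycle with $\psi(a)=M$ and $\psi(b)=m$. Neither is fixed, so $F(a)<0<F(b)$ by (5). Hence $m\le a<b\le M$, and

$$F(b)-F(a)=D(b)(b-m)+D(a)(M-a)\ge\big(D(a)+D(b)\big)(b-a).$$

An affine function that is positive somewhere on $[a,b]$ is positive at an endpoint. So $S(t)\subset S(a)\cup S(b)$ for $t\in[a,b]$, and the slope of $F$ there satisfies $D(t)\le D(a)+D(b)-1/\sigma^2$. This contradicts the display. ∎

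**Corollary.** *$\psi^{(p)}(0)=\theta$, and $\psi^{(p+1)}(t)=\theta$ for every $t\in\mathbf R$.*

*Proof.* As $t$ increases, each index enters or leaves $S(t)$ at most once, so $\psi$ takes at most $p+1$ values. Two of $\psi^{(1)}(t),\dots,\psi^{(p+2)}(t)$ therefore coincide. The earlier one is periodic, so it equals $\theta$. This proves the second assertion.

If every $v_i\beta_i$ is zero, then $\psi\equiv0$ and the first assertion is clear. Otherwise let $r=\max_{\beta_i\ne0}|v_i/\beta_i|>0$. Since $|v_i\beta_i|\le r\beta_i^2$, we have $|\psi|<r$, so the orbit of $0$ stays in $(-r,r)$. On this interval an index attaining $r$ neither enters nor leaves $S(t)$. Thus $\psi$ takes at most $p$ values there, and the same count gives $\psi^{(p)}(0)=\theta$. ∎

**Remark 3.** Assume, as [AS] does, that all $v_i>0$ and $\psi(0)>0$. Then $\theta>0$, and for $t\ge0$,

$$D(t)\big(\theta-\psi(t)\big)=\frac{\theta}{\sigma^2}-\sum_{i\in S(t)}\frac{\beta_i(v_i-\theta\beta_i)}{\delta_i^2}\ \ge\ F(\theta)=0 .$$

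The inequality holds term by term, because indices with $\beta_i<0$ belong to both $S(t)$ and $S(\theta)$. So $\theta$ maximizes $\psi$ on $[0,\infty)$. Since $\psi(t)>t$ for $t<\theta$, the iterates from $0$ increase to $\theta$.

## 4. Restoring the return constraint

We return to (1), with $\Sigma$ as in (2). Let $x^0$ solve (3) for $v=\mathrm e$, and put $\mu_0=\langle x^0,\alpha\rangle$. Three cases are immediate.

1. If $\mu\le\mu_0$, then $x^0$ solves (1).
2. If $\mu>\max_i\alpha_i$, then (1) is infeasible.
3. If $\mu=\max_i\alpha_i$, apply Theorem 2.1 with $v=\mathrm e$ to the assets that attain the maximum.

For the remaining case put $\gamma=\alpha-\mu\mathrm e$. For $\omega=(\theta,\rho)$ define

$$w_\omega=\Delta^{-1}(\alpha+\rho\mathrm e-\theta\beta)_+,\qquad \langle u,u'\rangle_\omega=\sum_{\theta\beta_i-\rho<\alpha_i}u_iu_i'/\delta_i^2,$$

$$A_\omega=\begin{pmatrix}1/\sigma^2+\langle\beta,\beta\rangle_\omega&-\langle\mathrm e,\beta\rangle_\omega\\ \langle\gamma,\beta\rangle_\omega&-\langle\gamma,\mathrm e\rangle_\omega\end{pmatrix},\qquad b_\omega=\begin{pmatrix}\langle\alpha,\beta\rangle_\omega\\ \langle\gamma,\alpha\rangle_\omega\end{pmatrix}.$$

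These are the matrix and vector of [AS]. Row by row, the equation $A_\omega\omega=b_\omega$ reads

$$\theta=\sigma^2\langle\beta,w_\omega\rangle,\qquad\langle\gamma,w_\omega\rangle=0.\tag{8}$$

**Theorem 4.1.** *Let $\mu_0<\mu<\max_i\alpha_i$. Then (8) has a solution with $w_\omega\ne0$. For every such solution, $x=w_\omega/\langle w_\omega,\mathrm e\rangle$ is the unique solution of (1).*

*If, in addition, some $i$ has $x_i>0$ and $\alpha_i\ne\mu$, then $A_\omega$ is invertible, and $\omega$ is the only fixed point of the map $\omega\mapsto A_\omega^{-1}b_\omega$, defined wherever the inverse exists.*

The statement in [AS] omits both the lower bound on $\mu$ and the additional condition, but restrictions of this kind are needed. For $\mu<\mu_0$ the optimum has return $\mu_0$, whereas (8) forces return $\mu$. If the additional condition fails, the second row of $A_\omega$ vanishes.

## 5. Proof of Theorem 4.1

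For any $v\in\mathbf R^p$, write $w[v]=\Delta^{-1}(v-\theta\beta)_+$, where $\theta$ is the zero of (5). The first equation in (8) says that $\theta$ is this zero for $v=\alpha+\rho\mathrm e$. The map $v\mapsto w[v]$ is positively homogeneous. It is also continuous, because $F$ is jointly continuous in $(t,v)$ and strictly increasing in $t$.

*Existence.* Let $g(s)=\langle\gamma,w[(1-s)\gamma+s\mathrm e]\rangle$. Since $\gamma$ has a positive entry, $g(0)$ is the positive constant $c$ of Section 2 for $v=\gamma$. Also $g(1)=(\mu_0-\mu)\langle w[\mathrm e],\mathrm e\rangle<0$. So $g(s)=0$ for some $s\in(0,1)$. By homogeneity, $\rho=s/(1-s)-\mu$ and the corresponding $\theta$ solve (8). The vector $\alpha+\rho\mathrm e$ has a positive entry, so $w_\omega\ne0$.

*Optimality.* Let $\omega$ solve (8) with $w=w_\omega\ne0$. Put $\lambda=\mu+\rho$ and $v=\gamma+\lambda\mathrm e=\alpha+\rho\mathrm e$. By (6) and (8),

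$$0<\langle w,\Sigma w\rangle=\langle w,v\rangle=\lambda\langle w,\mathrm e\rangle .$$

So $\lambda>0$, and $x/\lambda=w/\langle w,v\rangle$ solves (3). By (8), $x$ is feasible for (1). Any $y$ feasible for (1) has $y/\lambda\ge0$ and $\langle y/\lambda,v\rangle\ge1$, which is all that (7) requires. Hence $\langle y,\Sigma y\rangle>\langle x,\Sigma x\rangle$ unless $y=x$.

*Uniqueness of the fixed point.* The matrix $A_\omega$ is singular when $w_\omega=0$, so every fixed point is a solution of (8) with $w_\omega\neq0$. All such solutions give the same $x$. They therefore have the same support $S$, and the same $A_\omega$ and $b_\omega$. It remains to show that this matrix is invertible.

Suppose $A_\omega(\xi,\eta)^\top=0$. Let $u$ equal $\Delta^{-1}(\eta\mathrm e-\xi\beta)$ on $S$ and zero elsewhere. The two rows say that $\xi=\sigma^2\langle\beta,u\rangle$ and $\langle\gamma,u\rangle=0$. In particular, $\Sigma u=\eta\mathrm e$ on $S$. The vector $z=\eta w-\lambda u$ is supported on $S$, and by (6) it satisfies $\Sigma z=\eta\gamma$ there. Thus

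$$\langle z,\Sigma z\rangle=\eta\langle\gamma,z\rangle=0,$$

so $z=0$ and $\eta\gamma=0$ on $S$. The additional condition gives $\eta=0$. Then $u=0$, and so $\xi=0$. ∎

## References

[AS] *Analytic Solutions to the Markowitz Problem.* Note dated December 1, 2021.

S. Becker and M. J. Fadili (2012). A quasi-Newton proximal splitting method. arXiv:1206.1156.

R. Clarke, H. de Silva and S. Thorley (2011). Minimum-variance portfolio composition. *Journal of Portfolio Management* 37(2).

R. Cominetti, W. F. Mascarenhas and P. J. S. Silva (2014). A Newton's method for the continuous quadratic knapsack problem. *Mathematical Programming Computation* 6.

W. A. Coppel (1955). The solution of equations by iteration. *Proceedings of the Cambridge Philosophical Society* 51.

E. J. Elton, M. J. Gruber and M. W. Padberg (1976). Simple criteria for optimal portfolio selection. *Journal of Finance* 31.

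N. Gunther, A. Kercheval and O. Sowunmi (2026). Understanding the long-only minimum variance portfolio. arXiv:2603.07692.

A. Kercheval and O. Sowunmi (2026). The long-only minimum variance portfolio in a one-factor market: theory and asymptotics. arXiv:2604.09986.

D. Ovalle, C. D. Laird, I. E. Grossmann and J. Peña (2026). Fragility of minimum-variance portfolios. arXiv:2607.18624.

H.-D. Qi (2021). On the long-only minimum variance portfolio under single factor model. *Operations Research Letters* 49.
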